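# The Cost of a Zero-Rate Placement in Multi-Access Coded Caching with Many Users and Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider cyclic multi-access coded caching with $N$ files, $K$ users and $K$ caches of size $N/n$, where $n$ is an integer. The caches can be filled so that any $n$ consecutive ones determine the library, and users who read $n$ caches then need no transmission. We ask what rate such a placement needs if the users read only $L<n$ caches. As $N$ and then $K$ tend to infinity, the least rate over all such placements, linear or not, is an explicit function
$$\rho_L(n)=n-L-(L-1)\log_2(n/L)+O(L).$$
One linear placement achieves it for all $L$ at once. In the same limit, this rate is optimal among all placements when $L=n-1$. When $2\le L\le n-2$ and $n-L$ avoids an explicit sequence of breakpoints, a placement designed for $L$ alone does strictly better.

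## I. Introduction

In coded caching [1], a server fills caches before the demands are known and later serves all users with one coded broadcast. In multi-access coded caching (MACC) [2], the caches lie on a ring and each user reads $L$ consecutive caches. Schemes with uncoded placement appear in [5], [6], [7], and schemes with coded placement in [4], [8]. Wan, Wei, Cheng and Caire [7] recently achieved the rate
$$\frac{(K-tL)(K-tL+t)}{K(t+1)}\qquad\text{at } M=\frac{Nt}{K},\tag{1}$$
and proved it optimal within a factor of two under uncoded placement. Their placement depends on $L$.

Namboodiri and Rajan [3] derived a lower bound for arbitrary placements from the sliding-window entropy inequality. Their bound ends at $(M,R)=(N/L,0)$, and they point out that reaching this point requires coded placement in general. The sliding-window inequality compares windows of different lengths in the same cache contents. This suggests asking how a zero-rate placement performs for shorter windows. If the caches were filled for access degree $n$ and the users reach only $L<n$ caches, how much must the server send? Can the same placement still be optimal?

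### A. Contributions

Throughout, $n=N/M$ is an integer.

- Every placement with zero rate at degree $n$ needs rate at least $\rho_L(n)$ at degree $L$, as $N$ and then $K$ tend to infinity. Placement and delivery may be nonlinear and may code across files (Section IV: Theorem 1).
- A single such placement achieves $\rho_L(n)$ for all $L\le n$, for every $N$ and every $K\ge n$ (Section IV: Theorem 2). For $2\le L<n$ and large $K$, this is strictly below (1).
- In the same limit, insisting on zero rate at degree $n$ costs nothing if $L=n-1$ or $(L,n)=(2,4)$. It has a positive cost if $2\le L\le n-2$ and $n-L$ is not a breakpoint (Section IV: Theorem 3).

### B. Notations

We write $[a:b]=\{a,\dots,b\}$, $[a]=[1:a]$ and $(x)^+=\max(x,0)$. The *span* of $[a:b]$ is $b-a$. We always put
$$w=L-1,\qquad r=n-L.$$

## II. System Model

The server holds independent uniform files $W_1,\dots,W_N$, and entropies are measured in files. Cache $i\in[K]$ stores a function $Z_i$ of the library, of size at most $M=N/n$, where $n\le K$. User $k$ reads the caches $[k:k+w]$, taken modulo $K$. For each demand vector $(d_1,\dots,d_K)$, which is public, the server broadcasts a message of size at most $R$. User $k$ must recover $W_{d_k}$ without error. The file size may be chosen freely.

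**Definition 1.** A placement is *complete* if any $n$ consecutive caches determine the library. The infimum of the achievable rates at degree $L$ is denoted by $R_L^{c}$ over complete placements, and by $R_L^*$ over all placements.

The complete placements are exactly those with rate zero at degree $n$. In a complete placement, any $n$ consecutive caches are independent and each has entropy $M$.

## III. Preliminaries

**Lemma 1** (Sliding-window inequality [10, Theorem 3]). For cyclically indexed random variables $Y_1,\dots,Y_K$, the quantity $\frac1u\sum_{i=1}^K H(Y_{[i:i+u-1]})$ is non-increasing in $u\in[K]$.

By averaging, the same holds conditionally on any random variable.

**Lemma 2** (Rado's theorem, defect form [11]). Let $S_1,\dots,S_t$ be subspaces of a finite-dimensional space over an infinite field. Generic vectors $v_i\in S_i$ have rank
$$\min_{\mathcal F\subseteq[t]}\Big(\dim\sum_{i\in\mathcal F}S_i+t-|\mathcal F|\Big).$$

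Here generic means outside a proper algebraic subset, so finitely many generic conditions can be met together.

**Lemma 3** ([9, Lemma 4]). Fix $K$ users with dedicated caches of size $tN/K$, where $t\ge\lceil (K-3)/2\rceil$. As $N\to\infty$, the optimal rate tends to the linear interpolation of $(K-t)/(t+1)$ between integer values of $t$.

## IV. Main Results and Discussions

The conflict between two access degrees is already visible in the three-user network of [3].

**Example 1.** Let $K=N=3$, $n=2$ and $L=1$. Memory sharing in [1] gives $R_1^*\le 2/3$. Take a complete placement with rate $R$, and put $a_i=H(W_1|Z_i)\le R$. Completeness gives $H(Z_i|W_1)=\frac12+a_i$ and $I(Z_1;Z_2|W_1)=a_1+a_2-1$. The transmission $X$ for either of the demands $(1,1,2)$ and $(1,1,3)$ satisfies
$$H(X|W_1)\le H(X|Z_1,W_1)+H(X|Z_2,W_1)+I(Z_1;Z_2|W_1)\le 2R-1.$$
These two transmissions and $Z_3$ determine $W_2$ and $W_3$. Hence $2\le\frac12+R+2(2R-1)$, and $R_1^c\ge 7/10$.

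For large systems, define
$$\rho_L(n)=\max_{\substack{b\ge L,\ j\ge0\\ 2^jb\le n}}\left\{n-w\Big(j+\frac{n}{2^jb}\Big)-\frac1b\sum_{i=L}^{b}i\right\},\tag{2}$$
where $b$ and $j$ are integers.

**Theorem 1.** For $1\le L\le n\le K$,
$$\liminf_{N\to\infty}R^c_L\ \ge\ \Big(1-\frac{3n}{\sqrt K}\Big)\rho_L(n).$$

The proof is in Section V-A. It adds the users of $b$ consecutive caches one at a time, as in [9, Lemma 2], and then doubles the block $j$ times. Tree-shaped caching converses go back to [12], and the loss accumulated along our tree is a form of the clustering cost of [13]. Lemma 1 was applied to MACC in [2], [3]. Here it is applied conditionally on a large family of transmissions.

**Theorem 2.** For every $N$ and every $K\ge n$, there is one complete linear placement for which rate $\rho_L(n)$ is achievable at every degree $L\in[n]$.

The proof is in Section V-B. The two theorems identify $\rho_L(n)$ as the limit of $R_L^c$ when $N$ and then $K$ tend to infinity.

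The choice of complete placement matters. Suppose $n\mid K$, $N\ge K$, and $n$ parts of each file are repeated periodically around the ring. Then $K/n$ users see identical contents, so the rate is at least $(K/n)(1-L/n)$.

Formula (2) gives $\rho_1(n)=n-1$, and $\rho_2(n)=n-1-\log_2n$ when $n$ is a power of two. In general,
$$0\le\rho_L(n)-\big(n-L-w\log_2(n/L)\big)\le 0.4\,w.$$
To see this, put $x=n/(2^jb)$ and $y=b/L$. The expression maximized in (2) is at most
$$n-1-w\Big[\log_2\tfrac nL+(x-\log_2x)+\big(\tfrac y2-\tfrac1{2y}-\log_2y\big)\Big],$$
with equality when $y=1$. The term in $x$ is at least $0.9$, and is at most $1$ on $[1,2]$. The term in $y$ is at least $-0.3$ for $y\ge1$.

As $K\to\infty$, the rate (1) tends to $r(r+1)/n$. Section V-B shows that $\rho_L(n)$ is strictly smaller for $2\le L<n$. For $n=16$ the values are as follows.

| $L$ | 1 | 2 | 3 | 4 | 8 | 15 |
|---|---|---|---|---|---|---|
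| Limit of (1), placement depends on $L$ | 15 | 13.125 | 11.375 | 9.75 | 4.5 | 1/8 |
| $\rho_L(16)$, one placement | 15 | 11 | 8.4 | 6.5 | 33/13 | 1/15 |

We next compare complete placements with all placements. For $L\ge2$, define
$$\ell_i=\begin{cases}i,&1\le i<2w,\\ 2\ell_{i-w}+w,&i\ge2w,\end{cases}\qquad r_p=\frac1w\sum_{i=1}^p(\ell_i+w).\tag{3}$$
We call $r_1,r_2,\dots$ the *breakpoints*. They grow exponentially in $p$ for fixed $L$. For $L=2$, the number $n-L$ is a breakpoint exactly when $n\ge4$ is a power of two.

**Theorem 3.**

(a) If $L=n-1$ or $(L,n)=(2,4)$, then $\displaystyle\lim_{K\to\infty}\liminf_{N\to\infty}R_L^*=\rho_L(n)=\frac nL-1$.

(b) If $2\le L\le n-2$ and $n-L$ is not a breakpoint, then there is $\epsilon=\epsilon(L,n)>0$ such that $R_L^*\le\rho_L(n)-\epsilon$ for all $N$ and all $K\ge2n$.

The proof is in Section V-C. In case (a), one placement is asymptotically optimal for both $L$ and $n$. In case (b), Theorem 1 shows that no placement is optimal for both, provided $K$ is large and $N$ is large in terms of $K$. The gap we obtain is small and has not been optimized.

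## V. Proofs of Theorem 1, Theorem 2 and Theorem 3

### A. Proof of Theorem 1

An *array* $A$ is a finite nonempty set of rows together with one partition of the rows for each user. Give each pair (user, class) an independent uniform file index. Each row then has a demand vector. Let $X_A$ be the tuple of the corresponding transmissions. All entropies are computed for fixed indices and then averaged over the indices. For $U\subseteq[K]$, a *$U$-array* is one in which every user outside $U$ has only singleton classes.

Take complete schemes with $N\to\infty$ whose rates tend to $R=\liminf R_L^c$, which we may assume finite. Pass to a subsequence on which $H(X_A|Z_I)$ converges for each of the countably many pairs $(A,I)$. Define
$$\eta(I,U)=\inf_{U\text{-arrays }A}\ \frac1{|A|}\lim H(X_A|Z_I).$$
This lies in $[0,R]$ and is non-increasing in both arguments.

For fixed $U$, one sequence of arrays approaches the infimum for all $I$ together. Indeed, $A\times A'$ with the product partitions is again a $U$-array. It splits into copies of $A$, and also into copies of $A'$, so its entropy per row is at most that of either factor. Independence of the caches therefore gives
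$$\eta(I'\cup I'',U)\le\eta(I',U)+\eta(I'',U)-\eta(\emptyset,U)\tag{4}$$
whenever $I'$ and $I''$ are disjoint and lie within $n$ consecutive caches.

Next, suppose that $k\notin U$ and user $k$ reads only caches in $I$. We claim that
$$\eta(I,U\cup\{k\})\le\eta(I,U)-\Big(1-\frac{|I|}n\Big).\tag{5}$$
Let $A$ be a $U$-array, and let $\mathbf W$ list the files demanded by user $k$ in $A$. Their indices are independent and uniform, so the chain rule gives
$$H(\mathbf W|Z_I)\ge\sum_{i=0}^{|A|-1}\frac{N-|I|M-i}{N}\ \longrightarrow\ |A|\Big(1-\frac{|I|}n\Big).$$
Form a $(U\cup\{k\})$-array $A'$ from $T$ copies of $A$, reusing the indices of user $k$ and drawing all other indices afresh. Since $(X_A,Z_I)$ determines $\mathbf W$,
$$H(X_{A'}|Z_I)\le|A|+T\,H(X_A|Z_I,\mathbf W)=|A|+T\big(H(X_A|Z_I)-H(\mathbf W|Z_I)\big).$$
Divide by $T|A|$, and let $N$ and then $T$ tend to infinity. This proves (5).

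We may assume $\sqrt K>3n$. Let $\Lambda=\lfloor\sqrt K\rfloor$, and take $\Lambda$ disjoint blocks of $\Lambda$ consecutive indices. Add the blocks to $U$ one at a time. For some block $J$, with $U_0$ the union of the earlier blocks and $U_1=U_0\cup J$, we have
$$\eta(\emptyset,U_0)-\eta(\emptyset,U_1)\le R/\Lambda.$$
For an interval $I\subseteq J$, let $\langle I\rangle$ be the set of users that read only caches in $I$, and put
$$g(I)=\eta(\emptyset,U_1)-\eta(I,U_0\cup\langle I\rangle).$$

Let $(b,j)$ attain the maximum in (2). Growing an interval one cache at a time and applying (5) gives
$$g(I)\ge\sum_{i=L}^b\Big(1-\frac in\Big)-\frac R\Lambda\qquad\text{when }|I|=b.$$
Now let $|I|\le n$, and let $I$ have halves $I',I''$ of at least $L$ caches each. Exactly $w$ users of $\langle I\rangle$ read from both halves. Apply (4) with $U=U_0\cup\langle I'\rangle\cup\langle I''\rangle$, and add those $w$ users by (5). With monotonicity, this yields
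$$g(I)\ge g(I')+g(I'')+w\Big(1-\frac{|I|}n\Big).$$
After $j$ doublings, every interval $I\subseteq J$ of $2^jb$ caches satisfies
$$\frac{\eta(\emptyset,U_1)-\eta(I,U_1)}{|I|}\ge\frac{g(I)}{|I|}\ge\frac{\rho_L(n)}n-\frac R\Lambda.\tag{6}$$

Put $Y_i=Z_i$ for $i\in J$, and let $Y_i$ be constant otherwise. By completeness, $\frac1u\sum_iH(Y_{[i:i+u-1]})=\Lambda M$ for all $u\le n$. Lemma 1, conditioned on $X_A$, then shows that
$$\frac1u\sum_iI(X_A;Y_{[i:i+u-1]})$$
is non-decreasing for $u\le n$. At $u=n$ it is at most $(\Lambda+n)H(X_A)/n$. At $u=2^jb$ it includes at least $\Lambda-n$ windows inside $J$. Divide by $|A|$ and pass to the limit along the common minimizing sequence for $U_1$. By (6),
$$(\Lambda-n)\Big(\frac{\rho_L(n)}n-\frac R\Lambda\Big)\le\frac{(\Lambda+n)R}{n}.$$
Hence $R\ge\frac{\Lambda-n}{\Lambda+2n}\rho_L(n)\ge(1-3n/\sqrt K)\rho_L(n)$. ∎

### B. Proof of Theorem 2

**1) One broadcast, a different message for each cache.** We will describe the scheme by finitely many matrix identities over $\mathbb F=\mathbb F_2(x_1,\dots,x_t)$. Choose a point $\xi$ over a finite field $\mathbb F_{2^a}$ at which none of their denominators vanishes. File symbols will be elements of the finite ring
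$$\Gamma=\mathbb F_{2^a}[x_1,\dots,x_t]\big/\big((x_1-\xi_1)^2,\dots,(x_t-\xi_t)^2\big).$$
The denominators are units of $\Gamma$, so the identities remain valid there. In characteristic two the partial derivatives preserve the ideal, so they act on $\Gamma$.

**Lemma 4.** Split the library into column vectors $W_\sigma\in\Gamma^d$, called stripes. Take a collection of rows $v$ whose nonzero entries are variables, with no variable used twice. For all $v,\sigma$, let $e_{v,\sigma}$ be a row that vanishes wherever $v$ does. There is a message $X\in\Gamma^d$ such that, for every $v$, the symbol $T_v=\sum_\sigma e_{v,\sigma}W_\sigma$ is computable from $X$ and the symbols $vW_\sigma$. Likewise, $T_v+T_{v'}$ is computable from $X$ and the symbols $(v+v')W_\sigma$.

*Proof.* Let $\partial_\sigma$ be a $\Gamma$-linear combination of partial derivatives with $\partial_\sigma v=e_{v,\sigma}$ for all $v$. Send $X=\sum_\sigma\partial_\sigma W_\sigma$. The Leibniz rule gives
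$$T_v=\sum_\sigma\partial_\sigma(vW_\sigma)-vX,$$
and this identity is additive in $v$. ∎

We call one use of Lemma 4 a *round*. Let $h=n!$, and split each file into $h$ stripes of length $nh$. Cache $i$ stores $G_iW_\sigma$ for every stripe, where the $G_i$ are $h\times nh$ matrices of distinct variables. Any $n$ of them form an invertible matrix, so the placement is complete. We choose $\xi$ to suit all $L\in[n]$ together.

A round has rate $1/h$ and gives the readers of each cache $h$ symbols of the server's choice. Rate $\lambda$ is therefore achievable if $h\lambda$ such symbols per cache let every user decode one stripe of its file. For $L=1$, the value $\lambda=n-1$ suffices, and for $L=n$ nothing is sent. Assume from now on that $2\le L<n$.

**2) Parameters.** Write $r=(1-\theta)r_p+\theta r_{p+1}$ with $p\ge0$ and $0\le\theta<1$. Put
$$s=\ell_{p+1},\qquad m=s+w,\qquad \lambda=r-p-\theta,\qquad c=Ls+f(s),$$
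where $f(s)=\sum_i(s-\ell_i)^+$. From (3),
$$w\lambda=\sum_{i\le p}\ell_i+\theta s,\qquad m\lambda=sn-c.\tag{7}$$
Induction on $p$ gives
$$r_p=w-1+\frac2w\sum_{i=p-w+1}^p\ell_i\qquad(p\ge2w-1).\tag{8}$$
Thus $r_p\ge s-1$. For $p<2w-1$ the same inequality follows from $r_p\ge p$. Hence $m\le n$, and $h\theta$ is an integer because $m\theta$ is one.

If $s<2w$, then $c=\sum_{i=L}^mi$. For $s\ge w$, recursion (3) gives $f(2s+w)=2f(s)+w(2s+w-1)$, so doubling $m$ increases $c/m$ by $w$. By (7), $\lambda$ is therefore one of the terms in (2), and $\lambda\le\rho_L(n)$. Once $\lambda$ is shown to be achievable for all $K\ge n$, Theorem 1 forces $\lambda=\rho_L(n)$.

Also, $wr=\sum_{i\le p}(\ell_i+w)+\theta m<(p+\theta)n$, since $\ell_1+w<n$ and $m\le n$. This gives the comparison $\lambda<r(r+1)/n$ stated in Section IV.

**3) Relations.** Unroll the ring onto $\mathbb Z$, and make all choices $K$-periodic. Let $V=\mathbb F^{nh}$ be the space of rows, and let $V_i$ be the row space of $G_i$. Put
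$$U_k=V_k+\dots+V_{k+w},\qquad U_I=\sum_{k\in I}U_k,\qquad D_k=V/U_k.$$
The space $D_k$ has dimension $hr$ and represents what user $k$ lacks. The readers of cache $i$ are the users $J_i=[i-w:i]$.

Give weight $1$ to each interval of users whose span is one of $\ell_1,\dots,\ell_p$, and weight $\theta$ to each interval of span $s$. For a family $\mathcal F$ of these intervals, let $e_k(\mathcal F)$ count the users other than $k$ that share a member of $\mathcal F$ with $k$. Let $\omega(S,\mathcal F)$ be the total weight of the intervals that meet $S$ and are not in $\mathcal F$.

**Lemma 5.** Let $J$ consist of $w$ consecutive users, let $S\subseteq J$, and let $r=(1-\theta)r_p+\theta r_{p+1}$ with any $\theta\in[0,1]$. For every $\mathcal F$,
$$\sum_{k\in S}e_k(\mathcal F)+\omega(S,\mathcal F)\ge r|S|.$$
The inequality is strict if $p\ge1$, $0<\theta<1$ and $\emptyset\ne S\ne J$.

Appendix A contains the proof.

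On each weighted interval $I$, choose $h$ times its weight many generic vectors
$$q=(q_k)_{k\in I},\qquad q_k\in U_I/U_k,$$
and set $q_k=0$ outside $I$. We call them *relations*. They will be the linear dependencies among the equations decoded by different users.

We say that the relations are independent, or span, *on* a set $J$ of users if this holds in $\bigoplus_{k\in J}D_k$ for the restrictions of those relations whose intervals meet $J$. For at most $K$ consecutive users, these restrictions involve separate generic coefficients, even for two translates by $K$. By Lemma 2, their rank is
$$h\min_{\mathcal F}\Big(\sum_{k\in J}\min\{r,e_k(\mathcal F)\}+\omega(J,\mathcal F)\Big).\tag{9}$$
Let $|J|=w$, and apply Lemma 5 with $S=\{k\in J:e_k(\mathcal F)\le r\}$. The rank is $hwr$. By (3), exactly $hwr$ relations meet $J$. Hence **the relations form a basis on any $w$ consecutive users**.

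**4) Words.** A *word* is a finitely supported family of functionals $\varphi_k\in D_k^*$ such that $\sum_k\varphi_k(q_k)=0$ for every relation $q$. Let $\mathcal C(J)$ be the space of words supported on $J$.

**Lemma 6.** Suppose that the relations are independent on any $u\ge1$ consecutive users. Then they are independent on every longer interval $J$, and $\mathcal C(J)$ is spanned by words supported on $u+1$ consecutive users of $J$.

*Proof.* For the first claim, restrict a dependency to each subinterval of $u$ users. For the second, let a word start at user $k$ and extend beyond $k+u$. Its entry at $k$ annihilates the relations that end at $k$. By independence on $[k+1:k+u]$, that entry extends to a word on $[k:k+u]$. Subtract this word and repeat. ∎

So the spaces $\mathcal C(J_i)$ span all words. Since $hwr+h(p+\theta)$ relations meet $J_i$,
$$\dim\mathcal C(J_i)=hLr-hwr-h(p+\theta)=h\lambda.$$

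**5) Delivery.** Fix a user $j$ and a linear section $\iota:D_j\to V$ of the quotient map. For a relation $q$ on $I$, we have $\iota(q_j)\in U_I$. Write $\iota(q_j)=\sum_iv_i(q)$ with $v_i(q)\in V_i$, where $v_i(q)=0$ unless $j\in I$ and $I$ meets $J_i$. By independence on $J_i$, there is a linear map
$$\phi_i:\bigoplus_{k\in J_i}D_k\to V_i\qquad\text{with }\phi_i(q)=v_i(q)\text{ for all }q.$$
All but finitely many $\phi_i$ can be taken to be zero. Then $E^{(j)}=\iota-\sum_i\phi_i$ is a $V$-valued word, and
$$E^{(j)}_k(D_k)\subseteq U_k\quad(k\ne j),\qquad E_j^{(j)}(D_j)+U_j=V.\tag{10}$$

Let $\widehat W_j$ be the stripe wanted by user $j$. Expand $E^{(j)}$ in bases of the spaces $\mathcal C(J_i)$, with coefficients in $V$. For each basis word, apply its coefficient in $E^{(j)}$ to $\widehat W_j$, and sum over $j$. This defines $h\lambda$ symbols per cache, which the server delivers by Lemma 4.

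User $k$ receives the symbols of all basis words that are nonzero at $k$. It can therefore compute $\sum_jE_k^{(j)}(y)\widehat W_j$ for $y$ in a basis of $D_k$. By (10), it cancels all terms with $j\ne k$ using its caches and then recovers $\widehat W_k$. ∎

### C. Proof of Theorem 3

For (a), we have $\rho_L(n)=r/L$. This follows from (7) because $r\le r_1$, or directly when $(L,n)=(1,2)$. Giving each user a private copy of its $L$ caches produces a dedicated-cache scheme with $t=KL/n\ge K/2$. Lemma 3 gives $\liminf_NR_L^*\ge(K-t)/(t+1)$, which tends to $n/L-1$. Theorem 2 gives the matching upper bound.

For (b), keep the parameters of Section V-B. Now $p\ge1$ and $0<\theta<1$. We split each stripe into two parts and couple neighbouring caches. Some rows of the first part then reach $L+1$ users, up to interference from the second part. In exchange, some rows of the second part reach only $L-1$ users.

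**1) Parameters and rate.** Let $z>0$ be a small rational number, and put
$$x=\frac z{2m^2},\qquad \lambda'=\lambda+\frac{zx}m-x,\qquad\lambda''=\lambda+\frac{zx}m+x.$$
Define $\theta',r',n'$ and $\theta'',r'',n''$ by
$$\begin{aligned}\textstyle\sum_{i\le p}\ell_i+\theta's&=(w+z)\lambda',& r'&=\lambda'+p+\theta',& n'&=r'+L+z,\\ \textstyle\sum_{i\le p}\ell_i+\theta''s&=(w-z)\lambda'',& r''&=\lambda''+p+\theta'',& n''&=r''+L-z.\end{aligned}$$
Both triples tend to $(\theta,r,n)$ as $z\to0$. We have
$$sn'=m\lambda'+c+z(s+\lambda'),\qquad sn''=m\lambda''+c-z(s+\lambda''),$$
so $n'+n''=2n$.

We will achieve $R=(\lambda'n'+\lambda''n'')/(2n)$. Since $s\ge2$ and $f(s)\le\binom s2$, we have $sm-c=s(s-1)-f(s)\ge1$. Using (7),
$$R-\lambda\le\frac{x}{sn}\Big(mx-z\,\frac{sm-c}{m}\Big)<0.\tag{11}$$

**2) Placement.** From here on, dimensions and counts are in units of an integer $h$ that clears all denominators. Let $\dim V=2n$, and let $Y\subseteq V$ consist of the rows supported on the last $n''$ coordinates. Take matrices of distinct variables as follows:

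- $P_i$ and $A_i$ have $1-z$ and $z$ rows in $V$, respectively.
- $Q_i$ and $B_i$ have $1-z$ and $z$ rows in $Y$, respectively.

Cache $i$ applies the rows of
$$P_i,\quad Q_i,\quad A_i,\quad A_{i-1}+B_{i-1}$$
to every stripe. It stores a fraction $1/n$ of the library.

Define $U_k$, $U_I$ and $D_k$ as before. The space $Y_k=U_k\cap Y$ is spanned by the rows of $Q_k,\dots,Q_{k+w}$ and $B_k,\dots,B_{k+w-1}$. Put $Y_I=\sum_{k\in I}Y_k$. Then $D_k$ has the subspace $D_k''=Y/Y_k$ of dimension $r''$, and the quotient $D_k'=D_k/D_k''$ has dimension $r'$. Let $I\ni k$ have span $e$. Since $K\ge2n$, the image of $U_I$ in $D_k'$ has dimension $\min(r',e)$, and $Y_I/Y_k$ has dimension $\min(r'',e)$.

**3) Relations.** Choose generic relations of two kinds. The first kind has $q_k\in U_I/U_k$, with $\theta'$ in place of $\theta$. The second kind has $q_k\in Y_I/Y_k$, with $\theta''$ in place of $\theta$. On $u$ consecutive users, the dimensions of $\bigoplus D_k'$ and $\bigoplus D_k''$, minus the numbers of relations of the respective kinds, are
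$$(u-w-z)\lambda'\qquad\text{and}\qquad(u-w+z)\lambda''.\tag{12}$$
For $z$ small in terms of $L$ and $n$, we claim the following.

1. All relations together are independent on any $w$ consecutive users.
2. In $\bigoplus D_k'$, the first kind spans on any $w$ consecutive users and is independent on any $L$ consecutive users.
3. In $\bigoplus D_k''$, the second kind spans on any $w-1$ consecutive users.

On each interval of span $s$, remove $z\lambda'/m$ relations of the first kind and add $z\lambda''/m$ of the second kind. By (12) and Lemma 5, the two systems are now bases of $\bigoplus D_k'$ and $\bigoplus D_k''$ on $w$ users, so they are jointly independent. Since $\lambda''>\lambda'$, the removed relations can be specialized to distinct added ones. This proves claim 1 and the spanning part of claim 2.

For claim 3, consider the expression minimized in (9), at $z=0$ and with $|J|=w-1$. If $e_k(\mathcal F)\le r$ for some $k\in J$, it exceeds $r|J|$ by the strict part of Lemma 5. This strict inequality persists for small $z$. Otherwise $e_k(\mathcal F)>r''$ for all $k\in J$ and small $z$, and the expression is at least $r''|J|$.

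For the rest of claim 2, Lemma 2 requires
$$\operatorname{weight}(\mathcal F)\le\sum_{k\in J_i}\min\{r',e_k(\mathcal F)\}\tag{13}$$
for every family of intervals meeting $J_i$. This holds at $z=0$, so only families with equality at $z=0$ need attention.

In the system of Section V-B, the relations of such a family span $\bigoplus_{k\in J_i}F_k$, where $F_k=\sum_{I\in\mathcal F,\,I\ni k}U_I/U_k$. Every word in $\mathcal C(J_i)$ therefore annihilates each $F_k$. Nonzero words in $\mathcal C(J_i)$ exist, and both of their end entries are nonzero because the relations span on $w$ users. Hence $e_k(\mathcal F)<r$ at both ends of $J_i$.

Let $J$ be either subinterval of $w$ users in $J_i$. The relations of $\mathcal F$ that meet $J$ form a basis of $\bigoplus_{k\in J}F_k$. So Lemma 5 holds with equality for the nonempty set $S=\{k\in J:e_k(\mathcal F)<r\}$, which forces $S=J$. The members of $\mathcal F$ meeting $J$ thus have total weight $\sum_{k\in J}e_k(\mathcal F)$. By Lemma 5 with $\theta=1$, this sum also bounds their number. Since $\theta<1$, none of them has span $s$.

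Thus $\mathcal F$ has no interval of span $s$, and $e_k(\mathcal F)<r$ throughout $J_i$. Neither side of (13) changes for small $z$, which proves claim 2.

**4) Words.** Let $\mathcal C'$ consist of the words that vanish on every $D_k''$. Using the three claims and (12), choose:

- a basis $\gamma_i$ of $\mathcal C'(J_i)$, of size $(1-z)\lambda'$;
- a list $\delta_i$ of $z\lambda'$ words that completes $\gamma_i,\gamma_{i+1}$ to a basis of $\mathcal C'(J_i\cup J_{i+1})$;
- a basis $\nu_i$ of $\mathcal C(J_i\cap J_{i+1})$, of size $z(\lambda''-\lambda')$.

By Lemma 6, the lists $\gamma_i$ and $\delta_i$ span $\mathcal C'$. By the same lemma we can write $\delta_i=\alpha_i+\beta_{i+1}$ entrywise, with $\alpha_i$ in $\mathcal C(J_i)$ and $\beta_{i+1}$ in $\mathcal C(J_{i+1})$.

The lists $\gamma_i,\alpha_i,\nu_i,\beta_i,\nu_{i-1}$ are jointly independent. To see this, take a dependency and restrict it to $\bigoplus D_k''$. Its $(\alpha_i,\nu_i)$ part is then supported on $J_i\cap J_{i+1}$, and its $(\beta_i,\nu_{i-1})$ part on $J_{i-1}\cap J_i$. The two parts cancel, so both are supported on $w-1$ users and vanish by claim 3.

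Before restriction, the $(\alpha_i,\nu_i)$ part therefore lies in $\mathcal C'(J_i)$. The corresponding combination of $\delta_i$ then lies in $\mathcal C'(J_i)+\mathcal C'(J_{i+1})$, so its coefficients are zero. The $\nu_i$ part vanishes by the spanning part of claim 2. The same argument removes $\beta_i$ and $\nu_{i-1}$, and then $\gamma_i$ is removed too.

By (12), a list $\kappa_i$ of $(1-z)\lambda''$ further words completes these lists to a basis of $\mathcal C(J_i)$.

**5) Delivery.** We construct $E^{(j)}$ satisfying (10) and also $E_k^{(j)}(D_k'')\subseteq Y$ for all $k$. Choose a section with $\iota(D_j'')\subseteq Y$. For $q$ of the first kind, expand $\iota(q_j)$ in the cached rows read by the users of its interval. For $q$ of the second kind, use only rows of the $Q_i$ and $B_i$ known to those users. Let $u_v(q)$ be the resulting coefficient of a row $v$ of $P_i$, $Q_i$, $A_i$ or $B_i$. Choose functionals $\phi_v$ with $\phi_v(q)=u_v(q)$ for all $q$, as follows.

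- For $v$ in $Q_i$, take $\phi_v$ supported on $J_i$, by claim 1.
- For $v$ in $P_i$ or $A_i$, take $\phi_v$ supported on $J_i$ or $J_i\cup J_{i+1}$, respectively, and vanishing on every $D_k''$, by claim 2.
- For $v$ in $B_i$, let $a$ be the corresponding row of $A_i$. Take $\phi_v$ supported on $J_{i+1}$ and equal to $\phi_a$ at user $i+1$. Choose its other $w$ entries by claim 1. A relation that meets $J_{i+1}$ only at $i+1$ has $u_v(q)=u_a(q)$, so it is also satisfied.

Then $E^{(j)}=\iota-\sum_v\phi_v\,v$ has the required properties, and so lies in $\mathcal C'\otimes V+\mathcal C\otimes Y$. It therefore has an expansion in which the coefficients of $\kappa_i$ and $\nu_i$ lie in $Y$, and the coefficients of $\beta_{i+1}$ and $\alpha_i$ differ by elements of $Y$.

Take enough stripes to make the numbers of rounds integral. Per stripe, use $\lambda'$ full rounds, followed by $\lambda''-\lambda'$ rounds on the last $n''$ coordinates only.

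- The rows of $P_i$ and $A_i$ carry the symbols of $\gamma_i$ and $\alpha_i$ in the full rounds.
- The rows of $B_i$ carry the differences between the symbols of $\beta_{i+1}$ and $\alpha_i$ in the full rounds. Cache $i+1$ stores $A_i+B_i$, so its readers obtain the symbols of $\beta_{i+1}$.
- The rows of $B_i$ carry the symbols of $\nu_i$ in the other rounds. All users in $J_i\cap J_{i+1}$ know $B_i$.
- The rows of $Q_i$ carry the symbols of $\kappa_i$, using all $\lambda''$ rounds.

Each user again receives the symbol of every word that is nonzero at its position, and decodes by (10). The rate is
$$\frac{2n\lambda'+(\lambda''-\lambda')n''}{2n}=R.$$
This does not depend on $K$ or $N$, and it is below $\rho_L(n)$ by (11). ∎

## VI. Conclusion

For integer $n=N/M$, we determined the best rate of a zero-rate placement at every smaller access degree, in the limit of many files and then many users. One placement attains all these rates. It remains asymptotically optimal when each user loses one cache, and it is strictly suboptimal for $2\le L\le n-2$ away from the breakpoints.

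Theorem 3 does not decide the case $L=1$, $n\ge3$, or the breakpoints other than $(L,n)=(2,4)$. The value of $R_L^*$ in case (b) remains open. The file size used by our schemes is exponential in $K$.

## Appendix A: Proof of Lemma 5

Let $J=[0:w-1]$ and $\sigma=|S|$. A *slot* is a pair $(k,k')$ with $k\in J$ and $k'\ne k$. It belongs to $k$, has length $|k-k'|$, and *fits* any interval containing both entries. There are $wr_p$ intervals of spans $\ell_1,\dots,\ell_p$ that meet $J$.

We show that at least $r_p\sigma$ of these intervals can be matched to distinct fitting slots belonging to $S$. We also show that more can be matched when $0<\sigma<w$ and $p\notin\{0,2w-1,3w-1\}$.

This suffices. At most $\sum_{k\in S}e_k(\mathcal F)$ matched intervals lie in $\mathcal F$, and all matched intervals meet $S$. This gives the lemma at $\theta=0$, and at $\theta=1$ on replacing $p$ by $p+1$. Both sides are affine in $\theta$. Strictness follows because $2w-1$ and $3w-1$ are not consecutive when $w\ge2$.

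Call an interval *long* if it has the form $[-\alpha:w-1+\beta]$ with $\alpha,\beta\ge1$.

**Case 1: $p\le2w-1$.** Match each interval with an endpoint in $S$ to a slot formed by its endpoints. There are at least $2p\sigma-a_\sigma$ such intervals, where $a_\sigma=\sum_{i=0}^{\sigma-1}\min(i,p)$.

The number of long intervals is $\zeta=\binom{(p-w+1)^+}{2}\le a_w$. If $\zeta>0$, each of the $a_\sigma=\binom\sigma2$ pairs in $S$ leaves one unused slot, and this slot fits every long interval. So we match at least
$$2p\sigma-(a_\sigma-\zeta)^+$$
intervals. This function of $\sigma$ is concave, vanishes at $0$, and equals $wr_p$ at $w$. It is therefore at least $r_p\sigma$. If $1\le p<2w-1$, then $(a_\sigma-\zeta)^+$ vanishes at $\sigma=1$ and is positive at $\sigma=w$, which gives strictness.

For larger $p$, begin with the matching just found for $p=2w-1$ and $S=J$. It uses exactly the slots of length below $2w$. Match every further interval with an endpoint in $J$ to its endpoint slot. The used slots are now exactly those whose lengths lie in $\{\ell_1,\dots,\ell_p\}$.

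The unmatched intervals are long and have spans $\ell_i$ with $i\ge2w$, so $\alpha+\beta=2\ell_{i-w}+1$. Call such an interval *left* if $\alpha>\beta$, that is, if
$$\ell_{i-w}<\alpha\le\ell_i-w.\tag{14}$$
Left intervals will use slots with $k'<k$. The others are treated by reflection.

**Case 2: $p=2w-1+t$ with $1\le t\le w$.** For $0\le i<t$, the left intervals of span $3w+2i$ have $w+i<\alpha\le2w+2i$. If $\alpha\le2w+i$, use the slot $(2w+i-\alpha,-\alpha)$. Counting reflections, each user now has $4w-2+4t$ matched slots.

The remaining left intervals have $\alpha=2w+i+1+u$ with $0\le u<i<t$. Choose users $k_0<\dots<k_{t-1}$ in $J$, of which $\min(\sigma,t)$ lie in $S$. Let $y_0<y_1<\cdots$ be the integers at least $2w+t$ that do not occur in the sequence $(\ell_i)$. That sequence has no consecutive integers in this range, so $y_u\le2w+t+1+2u$.

Match the interval indexed by $(i,u)$ to the slot $(k,k-y_u)$ with $k=k_{t-i+u}$. This slot fits because $k\ge t-i+u$, and the slots so chosen are distinct and unused. User $k_v$ gains $v$ slots, and gains $t-1-v$ more by reflection with the same chosen users. The total for $S$ is
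$$(4w-2+4t)\sigma+(t-1)\min(\sigma,t).$$
This is at least $r_p\sigma$, since $r_p=4w-2+4t+t(t-1)/w$. The inequality is strict for $1<t<w$ and $0<\sigma<w$.

For $t=1$ and $0<\sigma<w$, we may assume by reflection that some $k\notin S$ lies to the left of some $\tilde k\in S$. Move the left interval matched to $k$ to the slot $(\tilde k,k-2w)$. This slot is unused because its length lies strictly between $2w$ and $3w$. This gives strictness.

**Case 3: $p\ge3w$.** Divide $\ell_w,\dots,\ell_p$ into $w$ chains according to the index modulo $w$. Let their largest elements be $\tau_1<\dots<\tau_w$. Consecutive $\tau_i$ differ by at least $2$, and the last two differ by at least $4$.

Fix $\alpha\ge w$ and consider the $w$ slots $(k,-\alpha)$. By (14), each chain with largest element at least $\alpha$ supplies exactly one of two things. It supplies either an element of $[\alpha:\alpha+w-1]$, which marks a used slot, or a left interval starting at $-\alpha$. Such an interval fits all $w$ slots. Match these intervals to the unused slots, taking those of $S$ first.

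If $\alpha\le\tau_1$, all $w$ slots are then used. If $\alpha>\tau_1$, each chain with $\tau_i\ge\alpha+w$ supplies a left interval. In both cases, the number of used slots $(k,-\alpha)$ with $k\in S$ is at least
$$\#\{i>w-\sigma:\ \tau_i-\alpha\in S\ \text{ or }\ \tau_i-\alpha\ge w\}.$$
Summing over $\alpha\ge w$ gives $\sum_{i>w-\sigma}(\tau_i-2w+\sigma+1)$. Each $k\in S$ also has $k+w-1$ used slots with $-w<k'<k$. Adding the reflected count gives at least
$$\sigma(w-1)+2\sum_{i>w-\sigma}\tau_i-2\sigma(w-\sigma)$$
matched intervals.

The sequence $\tau_i-2i$ is non-decreasing, and it is not constant when $w\ge2$. So the mean of the $\sigma$ largest $\tau_i$ exceeds the mean of all of them by at least $w-\sigma$, strictly when $0<\sigma<w$. By (8), the count is at least $r_p\sigma$, with the required strictness. ∎
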